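# Short proofs for nearest neighbor classification under selective sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

When labels are noisy, does a little random querying make nearest neighbor classification safe from a selective sampler? Dasgupta (2012) showed that it does not, unless the labels used for prediction are also hidden from the sampler. We give short, self-contained proofs of both halves of this answer, with slightly stronger conclusions.

## 1. Introduction

Let $(X,Y)$ be a random pair, with $X$ in a metric space $(\mathcal X,d)$ and $Y\in\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\Pr(Y=1\mid X=x)$. The smallest error probability that any classifier can achieve is $R^*=\mathbb E\min(\eta(X),1-\eta(X))$.

A *selective sampler* watches independent copies of $X$ go by and chooses which of their labels to buy. Its choices may depend on earlier labels, so a nearest neighbor rule built from its purchases need not behave like one built from a random sample.

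Dasgupta (2012) asked what safeguards restore the classical guarantees. Without noise, a floor on the query probability is enough (his Theorem 2). With noise, a sampler that respects the floor can make the 1-NN rule predict the wrong label (his Theorem 3). His main positive result is that the guarantees return if predictions use only labels the sampler has never seen (his Theorem 13).

We reprove all three statements under the original hypotheses.

- **The counterexample** gets a new argument. The original uses two time phases, four events, three auxiliary sequences and seven lemmas, including a second-moment analysis of record times. Ours computes the expected change of a three-valued potential over a single step. It also yields a rate.
- **The general consistency theorem** keeps its outline, but neither of its two supporting lemmas is needed. Lévy's martingale Borel–Cantelli theorem is replaced by Markov's inequality. The analysis of majority votes, which used a coupling, a reflection and a case split on the margin, is replaced by one pointwise inequality. The excess risk bound for $k$-NN improves from $2/\sqrt k$ to $1/\sqrt k$, and $k_n$ need not be monotone.
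- **The noiseless theorem** follows from the same use of Markov's inequality.

Sections 3, 4 and 5 can be read independently of one another.

### Related work

The model, the theorems and the strategy in the counterexample are due to Dasgupta (2012). So are two insights we rely on: that this strategy rarely queries between two 1-labels, and that hidden labels can be treated as unrevealed until prediction time. Localizing to a ball on which $\eta$ is nearly constant goes back to Cover and Hart (1967).

The closest later work is by Goetz and Tewari (2019). They extend noiseless consistency to weighted averaging rules. They also give a counterexample for a different, pool-based sampler, by controlling the excursions of a count of "open" points. Joseph et al. (2013) study particular sampling heuristics without noise. Bhattacharjee et al. (2025) prove online consistency of $k_n$-NN for adaptive instance sequences that are uniformly absolutely continuous. We know of no later proof of Dasgupta's two theorems on noisy labels.

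Our tools are standard. Lemma 1 is Chernoff's method. Bounding excess risk by the error in estimating $\eta$, and then by a standard deviation, is a textbook device (Devroye et al., 1996, Chapters 2 and 5). The drift argument is in the spirit of Robbins and Siegmund (1971). Dasgupta also uses a potential, a different one, in his Theorem 14 on noiseless rates, which we do not revisit. The new ingredient here is the potential of Section 4.2.

## 2. Preliminaries

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)$. At time $n$, the sampler decides whether to query $Y_n$ and whether to keep the queried example for prediction. Its decisions are functions of $X_1,\ldots,X_n$, the labels shown to it earlier, and an independent random seed $U$. Let $S_n\subseteq\{1,\ldots,n\}$ index the kept examples. Let $\mathcal G_n$ be generated by the instances, the decisions and the labels shown up to time $n$.

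We assume a floor: there are constants $a_n\in[0,1]$ with
$$\Pr(n\in S_n\mid \mathcal G_{n-1},X_n)\ge a_n .$$
Put $s_n=a_1+\cdots+a_n$. Dasgupta's two requirements are as follows.

**(R1)** The floor holds, and every queried label is both kept and shown to the sampler.

**(R2)** The floor holds, and kept labels are never shown to the sampler. The other queried labels are shown.

The $k_n$-NN classifier $T_n$ takes a majority vote over the $k_n$ nearest kept examples. Distance ties are broken by index and voting ties by a fair coin. If $|S_n|<k_n$, the prediction is arbitrary. The risk $R_n$ is the probability, given the training process, that $T_n(X)\ne Y$ on a fresh example.

For a ball $B$, let $N_n(B)$ be the number of $i\in S_n$ with $X_i\in B$.

**Lemma 1** *Under either requirement, for every $m>0$,*
$$\Pr(N_n(B)<m)\le 2^m e^{-\mu(B)s_n/2}.$$

**Proof** Given $\mathcal G_{t-1}$, step $t$ halves $2^{-N_{t-1}(B)}$ with probability at least $\mu(B)a_t$, and otherwise leaves it unchanged. Hence
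$$\mathbb E\,2^{-N_n(B)}\le\prod_{t\le n}\bigl(1-\mu(B)a_t/2\bigr)\le e^{-\mu(B)s_n/2}.$$
Now apply Markov's inequality. ■

## 3. Consistency without noise

The realizability assumption is:

**(A1)** For $\mu$-almost every $x$, there is a closed ball of positive mass, centered at $x$, on which $\eta$ is identically 0 or identically 1.

**Theorem 2** *If (R1) and (A1) hold and $s_n/k_n\to\infty$, then $R_n\to0$ almost surely.*

**Proof** Fix $x$ and a ball $B$ as in (A1), and put $p=\mu(B)$. Let $n_j$ be the first $n$ with $s_n\ge j$. Lemma 1 gives $\Pr(N_{n_j}(B)<pj/2)\le(2/e)^{pj/2}$, which is summable in $j$. So almost surely, for all large $n$,
$$N_n(B)\ge p\lfloor s_n\rfloor/2\ge k_n,$$
and then $T_n(x)=\eta(x)$. By Fubini's theorem, almost every run has this property at $\mu$-almost every $x$. On such a run, $R_n\to0$ by bounded convergence. ■

## 4. A counterexample with noise

### 4.1. Setting and result

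Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ with mean $\eta\in(0,1/2)$. The best prediction is always 0, and $R^*=\eta$. Let $T_n$ be the 1-NN rule on all points queried by the following strategy.

**(S1)** Query $Y_1$. For $n>1$, query $Y_n$ with certainty if $T_{n-1}(X_n)=0$ (a *type 0* query), and with probability $1/n$ otherwise (a *type 1* query).

This satisfies (R1) with $a_n=1/n$, so $s_n$ is the harmonic number $H_n$.

**Theorem 3** *Under (S1), $\Pr(T_n(x)=1)\to1$ for every $x\in[0,1]$. Consequently $\mathbb ER_n\to1-\eta$.*

### 4.2. A potential with three values

Fix $x$. We ignore coincident points and distance ties, which have probability zero. The points queried by time $n$ cut $[0,1]$ into intervals. Let $J_n$ be the one containing $x$, and let $D_n$ be the distance from $x$ to the nearest queried point. Define
$$
\Phi_n=\begin{cases}
1&\text{if }T_n(x)=0,\\
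1-\eta/2&\text{if }T_n(x)=1\text{ but }T_n=0\text{ somewhere in }J_n,\\
0&\text{if }T_n=1\text{ throughout }J_n.
\end{cases}
$$
The middle value is placed strictly between $1-\eta$ and $1$. As a result, type 0 queries push the potential down on average from both nonzero states.

**Lemma 4** *For every $n\ge1$,*
$$\mathbb E(\Phi_{n+1}-\Phi_n\mid\mathcal G_n)\le-\frac{\eta^2}{2}D_n\Phi_n+\frac{|J_n|}{n}.$$

**Proof** Predictions in $J_n$ are determined by its queried endpoints, so only a query inside $J_n$ can change the potential. A type 1 query there has probability at most $|J_n|/n$ and raises the potential by at most 1. It remains to show that type 0 queries in $J_n$ contribute at most $-\eta^2D_n\Phi_n/2$.

If $\Phi_n=0$, there are no such queries.

If $\Phi_n=1-\eta/2$, then $J_n$ has one endpoint labeled 0 and one labeled 1, and $x$ lies in the half next to the 1. A type 0 query occurs in $J_n$ exactly when $X_{n+1}$ lands in the other half, which has probability $|J_n|/2\ge D_n$. The new point replaces the endpoint labeled 0. With probability $\eta$ its label is 1, and then $\Phi_{n+1}=0$. Given such a query, the mean of $\Phi_{n+1}$ is therefore at most $1-\eta=\Phi_n-\eta/2$. The contribution is at most $-\eta D_n/2$.

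If $\Phi_n=1$, the potential cannot rise. With probability $\eta D_n$, the next point has label 1 and lands between $x$ and its nearest queried neighbor. That neighbor, which is labeled 0, is also the one nearest to the new point. So the new point receives a type 0 query and makes $T_{n+1}(x)=1$, lowering the potential by at least $\eta/2$. The contribution is at most $-\eta^2D_n/2$. ■

### 4.3. Proof of Theorem 3

Let $v_n=\mathbb E\Phi_n$. Since $\Pr(T_n(x)=0)\le v_n$, it suffices to show that $v_n\to0$. We average the two terms in Lemma 4.

A fixed subinterval of $[0,1]$ of length $u$ has no query by time $n$ with probability at most $\prod_{t\le n}(1-u/t)\le e^{-uH_n}$. Applying this on each side of $x$ gives
$$\mathbb E|J_n|\le2\int_0^\infty e^{-uH_n}\,du=\frac2{H_n}.$$
A union bound over $X_1,\ldots,X_n$ gives $\Pr(D_n<u)\le2nu$. Taking $u=v_n/(4n)$,
$$\mathbb E(D_n\Phi_n)\ge u\bigl(v_n-\Pr(D_n<u)\bigr)\ge\frac{v_n^2}{8n}.$$
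Therefore
$$v_{n+1}\le v_n-\frac1n\left(\frac{\eta^2v_n^2}{16}-\frac2{H_n}\right).\tag{1}$$

Fix $0<\epsilon<1$, and consider $n$ large enough that $2/H_n\le\eta^2\epsilon^2/32$. By (1), a step from $v_n\ge\epsilon$ lowers the sequence by at least $\eta^2\epsilon^2/(32n)$, and no step raises it by more than $\epsilon$. Since $\sum1/n$ diverges, the sequence falls below $\epsilon$, and from then on it stays below $2\epsilon$. Thus $v_n\to0$. The claim about the risk follows by bounded convergence in $x$. ■

## 5. Consistency with noise

We return to a general metric space and assume:

**(A2)** The space $(\mathcal X,d)$ is separable.

**(A3)** $\mu$-almost every $x$ is an atom of $\mu$ or a continuity point of $\eta$.

Call $x$ *regular* if, for every $\epsilon>0$, some closed ball $B$ centered at $x$ has $\mu(B)>0$ and $|\eta(z)-\eta(x)|\le\epsilon$ for all $z\in B$. Atoms are regular, using radius zero, and so are continuity points in the support of $\mu$. By (A2), the complement of the support is a countable union of null balls. Hence almost every $x$ is regular.

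We first verify that selection does not bias hidden labels.

**Lemma 5** *Assume (R2), and let $W=(U,X_1,\ldots,X_n)$. Given $W$ and $S_n$, the labels $(Y_i)_{i\in S_n}$ are independent with means $\eta(X_i)$.*

**Proof** Given $W$, all $n$ labels are independent with these means. If $S_n=S$, then altering the labels indexed by $S$ changes nothing the sampler sees, so its run is the same. Thus, given $W$, the event $\{S_n=S\}$ depends only on labels outside $S$, and is independent of those in $S$. ■

**Theorem 6** *Assume (R2), (A2) and (A3). For any positive integers $k_n$ with $s_n/k_n\to\infty$,*
$$
\limsup_n\mathbb ER_n\le\begin{cases}
2R^*&\text{if }k_n\equiv1,\\
R^*+1/\sqrt k&\text{if }k_n\equiv k,\\
R^*&\text{if }k_n\to\infty.
\end{cases}
$$

**Proof** Fix a regular $x$, an $\epsilon>0$ and a corresponding ball $B$. Let $q=\min(\eta(x),1-\eta(x))$. By symmetry, suppose $q=\eta(x)$. The error probability at $x$ is then
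$$e_n(x)=q+(1-2q)\Pr(T_n(x)=1).$$

Condition on values of $W$ and $S_n$ for which $N_n(B)\ge k_n$, and write $\mathbb E'$ for the conditional expectation. The $k_n$ voters are now determined, and they lie in $B$. By Lemma 5, the average $V$ of their labels has mean within $\epsilon$ of $q$ and variance at most $1/(4k_n)$.

A prediction of 1 requires $V\ge1/2$, in which case $1-2q\le2|V-q|$. By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb E'\bigl[(1-2q)\mathbf 1(T_n(x)=1)\bigr]\le2\,\mathbb E'|V-q|\le2\epsilon+\frac1{\sqrt{k_n}}.$$
If $k_n=1$, then $T_n(x)=V$, so the left side is also at most $\mathbb E'V\le q+\epsilon$.

Removing the conditioning with Lemma 1 gives
$$e_n(x)\le q+\frac1{\sqrt{k_n}}+2\epsilon+2^{k_n}e^{-\mu(B)s_n/2},\tag{2}$$
where $1/\sqrt{k_n}$ may be replaced by $q$ if $k_n=1$. The last term tends to zero because $s_n/k_n\to\infty$. Since $\epsilon$ is arbitrary, $\limsup_ne_n(x)$ is at most $2q$, $q+1/\sqrt k$ or $q$ in the three cases.

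Finally, $\mathbb ER_n=\int e_n\,d\mu$ and $R^*=\int q\,d\mu$. Fatou's lemma, applied to $1-e_n$, completes the proof. ■

## 6. A rate of convergence for the counterexample

Inequality (2) is already a finite-sample bound under (R2). The recursion (1) gives one for the counterexample, uniformly in $x$.

**Corollary 7** *Under (S1), for all $n\ge1$ and $x\in[0,1]$,*
$$\Pr(T_n(x)=0)\le\frac7{\eta\sqrt{H_n}}.$$

**Proof** Call the right side $b_n$. We show $v_n\le b_n$ by induction. This is trivial whenever $b_n\ge1$, which includes $n=1$.

Suppose $v_n\le b_n$ and $b_{n+1}<1$. Then $b_n<2$, since $H_{n+1}\le2H_n$. Using $(1+y)^{-1/2}\ge1-y/2$,
$$b_{n+1}\ge b_n\left(1-\frac1{2nH_n}\right)\ge b_n-\frac1{nH_n}.$$
The right side of (1) is increasing in $v_n$ on $[0,2]$, so
$$v_{n+1}\le b_n-\frac{49/16-2}{nH_n}\le b_{n+1}.\qquad■$$
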